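# One convergence proof for three adaptive algorithms for pseudomonotone equilibrium problems on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Keywords:** Equilibrium problem; Hadamard manifold; Extragradient method; Golden ratio algorithm; Resolvent identity; Linear convergence

**Abstract.** Tan, Qin and Yao proved, by three separate arguments, that adaptive algorithms of extragradient, Popov and golden ratio type converge to a solution of an equilibrium problem on a closed convex subset of a finite-dimensional Hadamard manifold. They assume that a solution exists and that the bifunction is pseudomonotone, of Lipschitz type, upper semicontinuous in its first variable, and convex and subdifferentiable in its second. We give one short proof for all three algorithms, under the same assumptions and for the same parameter ranges. The resolvent identity shows that the golden ratio algorithm is a relaxed Popov method. Convergence then follows from the sum of three inequalities and the positivity of a quadratic form in two variables. The same estimate gives $R$-linear convergence when the bifunction is strongly pseudomonotone.

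## 1. Introduction

This paper gives a short proof of the convergence theorems of Tan, Qin and Yao [1] for three adaptive algorithms on Hadamard manifolds. Let $\mathcal M$ be a finite-dimensional Hadamard manifold, let $C\subset\mathcal M$ be nonempty, closed and convex, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem (EP), studied in this setting by Colao et al. [2], is to

$$\text{find } s^*\in C \text{ such that } f(s^*,y)\ge0\quad(\forall y\in C). \tag{1.1}$$

The algorithms descend from the extragradient method of Korpelevich [3], its variant by Popov [4], and the golden ratio algorithm of Malitsky [5]. In linear spaces, Quoc et al. [6] carried the first of these over to EPs. Hieu et al. [7] and Yin et al. [8] gave methods whose step sizes require no Lipschitz constant. Versions on Hadamard manifolds are due to Cruz Neto et al. [9], Ansari and Islam [10], Fan et al. [11] and Chen et al. [12]. Tan, Qin and Yao [1] treat all three types of method with non-monotone step sizes. Each method has its own analysis there. The first two are split into cases according to a parameter, and the third uses comparison triangles and several auxiliary constants.

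Relations among these methods are known in Euclidean space. Tran-Dinh and Nguyen-Trung [13] place the methods of Korpelevich and Popov in one scheme, and analyze the golden ratio method separately. Alacaoglu et al. [14] show that, with a constant step and no constraints, the golden ratio method with averaging weight $1/2$ is equivalent to Popov's method. They use a different argument when constraints are present. Soe et al. [15] recently gave a Lyapunov analysis specific to the golden ratio method, which determines the sharp range of its averaging parameter for monotone mixed variational inequalities.

Our observation is that the golden ratio method is a *relaxed* Popov method even with constraints, curvature and variable steps. All three algorithms therefore take two proximal steps from one center and then move that center along a geodesic. A single estimate for this scheme gives [1, Theorems 3.1–3.3] under their original hypotheses, listed in Section 3. For strongly pseudomonotone $f$ it also gives the linear rates of [1, Theorems 4.3–4.5]. No result of [1] is used.

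The ingredients are classical. The resolvent identity in nonpositive curvature is due to Jost [16] and Mayer [17], and its first-order form appears inside the golden ratio estimates of [5] and [1, Eq. (3.42)]. Adding two proximal inequalities is the usual extragradient argument [6,18], and for the first algorithm alone our proof is essentially that argument. Keeping the previous residual in the energy is customary for methods of Popov and golden ratio type. The simplification comes from applying the resolvent identity before any estimate is made, so that the other two algorithms and the three rates need no separate analysis.

Section 2 contains the facts about proximal mappings that we need. Section 3 states the algorithms and proves their convergence. Section 4 treats strongly pseudomonotone problems, and Section 5 concludes.

## 2. Theoretical framework

### 2.1. Hadamard manifolds

A Hadamard manifold is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. Its closed bounded subsets are compact, and any two points $x,y$ are joined by a unique geodesic

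$$[x,y]_r:=\exp_x(r\exp_x^{-1}y)=[y,x]_{1-r}\qquad(0\le r\le1),$$

which depends continuously on $(x,y,r)$. Curvature enters our estimates only through the standard inequality (see [19, Part II] or [20, Chapter 1])

$$d^2([x,y]_r,z)\le(1-r)d^2(x,z)+r\,d^2(y,z)-r(1-r)d^2(x,y). \tag{2.1}$$

### 2.2. Convex analysis

Convexity is understood along geodesics. A convex function $g:C\to\mathbb R$ is *subdifferentiable* if each $x\in C$ admits $v\in T_x\mathcal M$ such that $g(y)\ge g(x)+\langle v,\exp_x^{-1}y\rangle$ for all $y\in C$. In particular,

$$g(y)\ge g(x)-\|v\|\,d(x,y)\quad(\forall y\in C). \tag{2.2}$$

The next lemma is well known [16,17,20]. Part (ii) is the resolvent identity.

**Lemma 2.1.** *Let $g:C\to\mathbb R$ be convex and subdifferentiable, $x\in C$ and $\lambda>0$. Then $h:=2\lambda g+d^2(x,\cdot)$ has a unique minimizer $u=:\operatorname{prox}_{\lambda g}(x)$ on $C$, and*

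*(i) $2\lambda\,(g(u)-g(y))\le d^2(x,y)-d^2(u,y)-d^2(x,u)$ for all $y\in C$;*

*(ii) $u=\operatorname{prox}_{r\lambda g}([u,x]_r)$ for all $r\in(0,1]$.*

**Proof.** By (2.2), $h$ is lower semicontinuous and has bounded sublevel sets, so it has a minimizer $u$. By (2.1),

$$h(u)\le h([u,y]_r)\le(1-r)h(u)+rh(y)-r(1-r)d^2(u,y).$$

Subtracting $h(u)$, dividing by $r$ and letting $r\downarrow0$ gives $h(u)+d^2(u,y)\le h(y)$. This proves uniqueness and (i).

For (ii), put $x'=[u,x]_r$. Since $d(x,y)\le(1-r)d(x,u)+d(x',y)$, convexity of the square gives $d^2(x,y)\le(1-r)d^2(x,u)+d^2(x',y)/r$. Using $h(u)\le h(y)$ and $d(x',u)=r\,d(x,u)$, we get

$$2r\lambda\,(g(u)-g(y))\le r\big(d^2(x,y)-d^2(x,u)\big)\le d^2(x',y)-d^2(x',u).$$

Thus $u$ minimizes $2r\lambda g+d^2(x',\cdot)$ on $C$. □

## 3. Main results

We first recall the algorithms of [1]. Write $P^w_\lambda(x):=\operatorname{prox}_{\lambda f(w,\cdot)}(x)$. Each algorithm starts from arbitrary points of $C$ and an arbitrary $\tau_0>0$. It updates the step size by

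$$\tau_{n+1}=\min\left\{\frac{\delta_n\,d(w_n,t_n)\,d(t_n,z_n)}{\Delta_n},\ \xi_n\tau_n+\sigma_n\right\},\qquad \Delta_n:=f(w_n,z_n)-f(w_n,t_n)-f(t_n,z_n), \tag{3.1}$$

where the first entry is omitted if $\Delta_n\le0$, and $w_n,z_n,\delta_n$ are specified below.

**Algorithm 3.1** (extragradient). Take $\delta\in(0,1)$, $\chi\in(0,2/(1+\delta))$ and $s_0\in C$. For $n\ge0$, set

$$t_n=P^{s_n}_{\tau_n}(s_n),\qquad s_{n+1}=P^{t_n}_{\chi\tau_n}(s_n),$$

and use (3.1) with $(w_n,z_n,\delta_n)=(s_n,s_{n+1},\delta)$.

**Algorithm 3.2** (Popov type). Take $\delta\in(0,1/3)$, $\chi\in(0,2/(1+3\delta))$ and $t_{-1},t_0,s_0\in C$. For $n\ge0$, set

$$s_{n+1}=P^{t_n}_{\chi\tau_n}(s_n),\qquad t_{n+1}=P^{t_n}_{\tau_{n+1}}(s_{n+1}),$$

using (3.1) between the two steps with $(w_n,z_n,\delta_n)=(t_{n-1},s_{n+1},\delta)$.

**Algorithm 3.3** (golden ratio). Take $\delta\in(0,1)$, $\mu\in(1/(2-\delta),1)$, $\tau_{-1}=\tau_0$ and $t_{-1},t_0,s_{-1}\in C$. For $n\ge0$, set

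$$\chi_n=\min\left\{\tfrac12\sqrt{1+4\mu\,\tau_n/\tau_{n-1}}-\tfrac12,\ 1\right\},\qquad s_n=[t_n,s_{n-1}]_{\chi_n},\qquad t_{n+1}=P^{t_n}_{\tau_n}(s_n),$$

and use (3.1) with $(w_n,z_n,\delta_n)=(t_{n-1},t_{n+1},\delta/(2\chi_n))$.

Throughout, $f(x,x)=0$ for all $x\in C$. The hypotheses, labeled as in [1], are the following.

- **(A1)** $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **(A2)** There is $L>0$ such that $f(x,z)-f(x,y)-f(y,z)\le L\,d(x,y)\,d(y,z)$ for all $x,y,z\in C$.
- **(A3)** Each $f(x,\cdot)$ is convex and subdifferentiable on $C$.
- **(A4)** Each $f(\cdot,y)$ is upper semicontinuous on $C$.
- **(C1)** $C$ is a nonempty, closed and convex subset of $\mathcal M$.
- **(C2)** The solution set $\Omega$ of (1.1) is nonempty.
- **(C3)** $\xi_n\ge1$, $\sigma_n\ge0$, $\sum(\xi_n-1)<\infty$ and $\sum\sigma_n<\infty$.

The three lemmas of this section assume (A2), (A3), (C1) and (C3), and apply to each algorithm.

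**Remark 3.1.** Each stopping test in [1] implies $s_n=P^{s_n}_\lambda(s_n)$ for some $\lambda>0$, and then $s_n\in\Omega$ by Lemma 2.1(i). We therefore omit the tests and consider infinite sequences.

**Lemma 3.1.** *The step sizes are positive and converge to a positive limit. Moreover,*

$$2\tau_{n+1}\Delta_n\le\delta_n\big(d^2(w_n,t_n)+d^2(t_n,z_n)\big). \tag{3.2}$$

**Proof.** We have $\delta_n\ge\delta/2$, so by (A2) the first entry in (3.1), when present, is at least $\delta/(2L)$. The second entry is at least $\tau_n$. By induction, $\tau_n\ge m:=\min\{\tau_0,\delta/(2L)\}$. Hence $\tau_{n+1}\le\tau_ne^{\nu_n}$, where $\nu_n:=\xi_n-1+\sigma_n/m$ is summable. The sequence $\tau_n\exp(\sum_{k\ge n}\nu_k)$ is thus nonincreasing and at least $m$. It converges, and $\tau_n$ has the same limit. Finally, (3.2) follows from (3.1) and $2ab\le a^2+b^2$. □

In Algorithm 3.3 it follows that $\chi_n$ tends to the number $\chi\in(0,1)$ with $\chi(1+\chi)=\mu$. The next lemma is the key step.

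**Lemma 3.2.** *For $n\ge1$,*

$$t_n=P^{w_n}_{\lambda_n}(s_n),\qquad z_n=P^{t_n}_{\kappa_n\lambda_n}(s_n),\qquad s_{n+1}=[s_n,z_n]_{\theta_n}, \tag{3.3}$$

*where*

$$(\lambda_n,\kappa_n,\theta_n)=\begin{cases}(\tau_n,\ \chi,\ 1)&\text{in Algorithms 3.1 and 3.2},\\[3pt] \left(\chi_n\tau_{n-1},\ \dfrac{\tau_n}{\chi_n\tau_{n-1}},\ 1-\chi_{n+1}\right)&\text{in Algorithm 3.3}.\end{cases}$$

*The sequences $\lambda_n$, $\kappa_n$ and $\theta_n$ have positive limits.*

**Proof.** All the identities restate the definitions, except the first one for Algorithm 3.3. There $t_n=P^{t_{n-1}}_{\tau_{n-1}}(s_{n-1})$ and $s_n=[t_n,s_{n-1}]_{\chi_n}$, so Lemma 2.1(ii) gives $t_n=P^{t_{n-1}}_{\chi_n\tau_{n-1}}(s_n)$. The limits follow from Lemma 3.1. □

Denote the side lengths of the triangle $s_n,t_n,z_n$ by

$$a_n:=d(s_n,t_n),\qquad b_n:=d(t_n,z_n),\qquad c_n:=d(s_n,z_n).$$

Then $d(s_n,s_{n+1})\le c_n\le a_n+b_n$.

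**Lemma 3.3.** *There are $\varepsilon>0$, $N\ge1$, a bounded sequence $\rho_n\ge0$ and a sequence $\gamma_n\ge0$ with a positive limit such that $V_n(y):=d^2(s_n,y)+\rho_nb_{n-1}^2$ satisfies*

$$V_{n+1}(y)\le V_n(y)+\gamma_nf(t_n,y)-\varepsilon\,(a_n^2+b_n^2)\qquad(\forall y\in C)(\forall n\ge N). \tag{3.4}$$

**Proof.** Let $n\ge1$. Apply Lemma 2.1(i) to the two proximal steps in (3.3), and (2.1) to the geodesic step:

$$\begin{aligned}
2\lambda_n\big(f(w_n,t_n)-f(w_n,z_n)\big)&\le c_n^2-a_n^2-b_n^2,\\
2\kappa_n\lambda_n\big(f(t_n,z_n)-f(t_n,y)\big)&\le d^2(s_n,y)-d^2(z_n,y)-c_n^2,\\
d^2(s_{n+1},y)&\le(1-\theta_n)d^2(s_n,y)+\theta_nd^2(z_n,y)-\theta_n(1-\theta_n)c_n^2.
\end{aligned}$$

Add these with weights $\omega_n:=\theta_n\kappa_n$, $\theta_n$ and $1$. With $\gamma_n:=2\omega_n\lambda_n$, the result is

$$d^2(s_{n+1},y)\le d^2(s_n,y)+\gamma_nf(t_n,y)-\omega_n\left[a_n^2+b_n^2-\Big(1-\frac{2-\theta_n}{\kappa_n}\Big)c_n^2-2\lambda_n\Delta_n\right]. \tag{3.5}$$

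Put $\mu_n:=\min\{1,(2-\theta_n)/\kappa_n\}$. The term containing $c_n^2$ that is subtracted in the bracket is at most $(1-\mu_n)(a_n+b_n)^2$.

To bound $\Delta_n$, note that $d(w_n,t_n)$ equals $a_n$ in Algorithm 3.1, is at most $a_n+b_{n-1}$ in Algorithm 3.2, and equals $b_{n-1}$ in Algorithm 3.3. So (3.2) gives

$$2\lambda_n\Delta_n\le\eta_n\big(\alpha_0a_n^2+\alpha_1b_{n-1}^2+b_n^2\big),\qquad \eta_n:=\lambda_n\delta_n/\tau_{n+1},$$

with the constants in the following table. The last two columns come from Lemmas 3.1 and 3.2.

| Algorithm | $(\alpha_0,\alpha_1)$ | $\eta:=\lim\eta_n$ | $\lim\mu_n$ |
|---|---|---|---|
| 3.1 | $(1,0)$ | $\delta$ | $\mu:=\min\{1,1/\chi\}$ |
| 3.2 | $(2,2)$ | $\delta$ | $\mu:=\min\{1,1/\chi\}$ |
| 3.3 | $(0,1)$ | $\delta/2$ | $\chi(1+\chi)=\mu$ |

Set $\rho_n:=\alpha_1\omega_n\eta_n$. Then (3.5) yields $V_{n+1}(y)\le V_n(y)+\gamma_nf(t_n,y)-Q_n(a_n,b_n)$, where

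$$Q_n(a,b):=\omega_n\big[a^2+b^2-(1-\mu_n)(a+b)^2-\eta_n(\alpha_0a^2+b^2)\big]-\rho_{n+1}b^2.$$

The coefficients of $Q_n$ converge to those of $(\lim\omega_n)\,Q$, where $\lim\omega_n>0$ and

$$Q(a,b):=a^2+b^2-(1-\mu)(a+b)^2-\eta\big(\alpha_0a^2+(1+\alpha_1)b^2\big).$$

Positive definiteness is an open condition, so (3.4) follows once $Q$ is positive definite. We check this, using $(a+b)^2\le2(a^2+b^2)$ in the first two cases.

- In Algorithm 3.1, $Q\ge(2\mu-1-\delta)(a^2+b^2)$, and $\mu>(1+\delta)/2$.
- In Algorithm 3.2, $Q\ge(2\mu-1-3\delta)(a^2+b^2)$, and $\mu>(1+3\delta)/2$.
- In Algorithm 3.3, $Q=\mu a^2-2(1-\mu)ab+(\mu-\delta)b^2$. Its leading coefficient is positive and its determinant is $\mu(2-\delta)-1>0$. □

**Theorem 3.1** ([1, Theorems 3.1–3.3])**.** *Under (A1)–(A4) and (C1)–(C3), the sequence $\{s_n\}$ generated by any of Algorithms 3.1–3.3 converges to a solution of EP (1.1).*

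**Proof.** If $p\in\Omega$, then $f(t_n,p)\le0$ by (A1). By (3.4), the nonnegative sequence $V_n(p)$ is nonincreasing for $n\ge N$, and $\sum(a_n^2+b_n^2)<\infty$. As $\Omega\ne\emptyset$, the sequence $\{s_n\}$ is bounded, and $a_n$, $b_n$ and $d(s_n,s_{n+1})$ tend to $0$. Hence $V_{n+1}(y)-V_n(y)\to0$ for every $y\in C$, and (3.4) gives

$$\liminf_{n\to\infty}f(t_n,y)\ge0\quad(\forall y\in C).$$

Choose a subsequence $s_{n_k}\to s^*\in C$. Then $t_{n_k}\to s^*$, so $s^*\in\Omega$ by (A4). Thus $V_n(s^*)$ is eventually nonincreasing. It tends to $0$ along the subsequence, so $d^2(s_n,s^*)\le V_n(s^*)\to0$. □

**Remark 3.2.** The alternative step rules of [1, Remarks 3.2, 3.4 and 3.7] replace the product of distances in (3.1) by the mean of their squares. This can only increase the first entry of (3.1), and (3.2) still holds. Lemma 3.1 and both of our theorems therefore cover these rules as well.

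## 4. Linear convergence for strongly pseudomonotone EPs

In this section (A1) is strengthened as follows.

- **(A1)′** There is $\beta>0$ such that $f(x,y)\ge0$ implies $f(y,x)\le-\beta d^2(x,y)$.

### 4.1. Solution existence

The rate theorems in [1] do not assume (C2), so we show that it holds automatically. This is known (see [21] and [1, Theorem 4.1]), and the argument is Ky Fan's [22] (cf. [2]). It uses the Knaster–Kuratowski–Mazurkiewicz lemma [23]: *closed subsets $F_0,\dots,F_k$ of the standard $k$-simplex have a common point if every point $r=(r_0,\dots,r_k)$ of the simplex lies in some $F_i$ with $r_i>0$.*

**Lemma 4.1.** *Under (A1)′, (A3), (A4) and (C1), EP (1.1) has exactly one solution.*

**Proof.** The set $G(y):=\{x\in C:f(x,y)\ge0\}$ is closed by (A4). Let $v$ be a subgradient of $f(y,\cdot)$ at $y$. Every $x\in G(y)$ satisfies $-\|v\|d(x,y)\le f(y,x)\le-\beta d^2(x,y)$, so $G(y)$ is compact. For existence it thus suffices to show that any finitely many sets $G(y_0),\dots,G(y_k)$ meet.

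Define maps from the standard simplices into $C$ by $\varphi_0=y_0$ and

$$\varphi_k(r)=\Big[\varphi_{k-1}\Big(\frac{r_0}{1-r_k},\dots,\frac{r_{k-1}}{1-r_k}\Big),\,y_k\Big]_{r_k},$$

with $\varphi_k(r)=y_k$ when $r_k=1$. By induction, $\varphi_k$ is continuous (at $r_k=1$ because $\varphi_{k-1}$ is bounded), and $f(x,\varphi_k(r))\le\sum_ir_if(x,y_i)$ for all $x\in C$. Taking $x=\varphi_k(r)$ shows that $\varphi_k(r)\in G(y_i)$ for some $i$ with $r_i>0$. Now apply the Knaster–Kuratowski–Mazurkiewicz lemma to $F_i=\varphi_k^{-1}(G(y_i))$.

If $p$ and $q$ are solutions, then $0\le f(q,p)\le-\beta d^2(p,q)$, so $p=q$. □

### 4.2. Linear convergence of the three algorithms

**Theorem 4.1** ([1, Theorems 4.3–4.5])**.** *Assume (A1)′, (A2)–(A4), (C1) and (C3), and let $s^*$ be the solution of EP (1.1). The sequence $\{s_n\}$ generated by any of Algorithms 3.1–3.3 converges $R$-linearly: there are $c>0$ and $q\in(0,1)$ such that $d(s_n,s^*)\le cq^n$ for all $n\ge0$.*

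**Proof.** Write $V_n=V_n(s^*)$ and $E_n=a_n^2+b_n^2+d^2(t_n,s^*)$. Since $f(t_n,s^*)\le-\beta d^2(t_n,s^*)$, inequality (3.4) gives $\varepsilon'>0$ such that $V_{n+1}\le V_n-\varepsilon'E_n$ for large $n$. On the other hand,

$$d(s_{n+1},s^*)\le d(s_{n+1},s_n)+a_n+d(t_n,s^*)\le2a_n+b_n+d(t_n,s^*)\le\sqrt{6E_n}.$$

Hence $V_{n+1}\le KE_n$ with $K=6+\sup_n\rho_n$, and so $(1+\varepsilon'/K)V_{n+1}\le V_n$ for large $n$. As $d^2(s_n,s^*)\le V_n$, the claim holds with $q=(1+\varepsilon'/K)^{-1/2}$. □

**Remark 4.1.** We do not reprove the error bound [1, Theorem 4.2]. None of the convergence results needs it, and its lower estimate can fail as stated. To see this, take $C=\mathcal M=\mathbb C$ and $f(x,y)=\operatorname{Re}\big(\overline{\zeta x}\,(y-x)\big)$ with $\zeta=0.01+2i$. This bifunction is strongly monotone, with $s^*=0$. Run Algorithm 3.1 with $s_0=\tau_0=\xi_0=1$, $\sigma_0=0$, $\chi=0.01$ and $\delta=0.1$. Then $t_0=1-\zeta$ and

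$$\frac{\Delta_0}{d(s_0,t_0)\,d(t_0,s_1)}=\frac{(1-\chi)\operatorname{Re}\zeta+\chi|\zeta|^2}{|1-\chi+\chi\zeta|}<0.06,$$

so $\tau_1=1$. The lower estimate at $n=0$ would read $\frac9{11}|\zeta|\le1$, which is false.

## 5. Conclusions

By the resolvent identity, the three algorithms of Tan, Qin and Yao are instances of the single scheme (3.3). Their parameter restrictions all serve to make one binary quadratic form positive definite. The resulting inequality (3.4) proves convergence under (A1)–(A4) and (C1)–(C3), and $R$-linear convergence when the bifunction is also strongly pseudomonotone.

## References

[1] B. Tan, X. Qin, J.-C. Yao, Extragradient algorithms for solving equilibrium problems on Hadamard manifolds, Appl. Numer. Math. 201 (2024) 187–216.

[2] V. Colao, G. López, G. Marino, V. Martín-Márquez, Equilibrium problems in Hadamard manifolds, J. Math. Anal. Appl. 388 (2012) 61–77.

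[3] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Èkon. Mat. Metody 12 (1976) 747–756.

[4] L.D. Popov, A modification of the Arrow–Hurwicz method for search of saddle points, Math. Notes 28 (1980) 845–848.

[5] Y. Malitsky, Golden ratio algorithms for variational inequalities, Math. Program. 184 (2020) 383–410.

[6] T.D. Quoc, L.D. Muu, V.H. Nguyen, Extragradient algorithms extended to equilibrium problems, Optimization 57 (2008) 749–776.

[7] D.V. Hieu, P.K. Quy, L.V. Vy, Explicit iterative algorithms for solving equilibrium problems, Calcolo 56 (2019) 11.

[8] L. Yin, H. Liu, J. Yang, Modified golden ratio algorithms for pseudomonotone equilibrium problems and variational inequalities, Appl. Math. 67 (2022) 273–296.

[9] J.X. Cruz Neto, P.S.M. Santos, P.A. Soares Jr, An extragradient method for equilibrium problems on Hadamard manifolds, Optim. Lett. 10 (2016) 1327–1336.

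[10] Q.H. Ansari, M. Islam, Explicit iterative algorithms for solving equilibrium problems on Hadamard manifolds, J. Nonlinear Convex Anal. 21 (2020) 425–439.

[11] J. Fan, B. Tan, S. Li, An explicit extragradient algorithm for equilibrium problems on Hadamard manifolds, arXiv:2005.10444.

[12] J. Chen, S. Liu, X. Chang, Extragradient method and golden ratio method for equilibrium problems on Hadamard manifolds, Int. J. Comput. Math. 98 (2021) 1699–1712.

[13] Q. Tran-Dinh, N. Nguyen-Trung, Revisiting extragradient-type methods – Part 1: Generalizations and sublinear convergence rates, arXiv:2409.16859.

[14] A. Alacaoglu, A. Böhm, Y. Malitsky, Beyond the golden ratio for variational inequality algorithms, arXiv:2212.13955.

[15] S. Soe, M.K. Tam, V. Vetrivel, GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes, arXiv:2610.34975.

[16] J. Jost, Convex functionals and generalized harmonic maps into spaces of non positive curvature, Comment. Math. Helv. 70 (1995) 659–673.

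[17] U.F. Mayer, Gradient flows on nonpositively curved metric spaces and harmonic maps, Comm. Anal. Geom. 6 (1998) 199–253.

[18] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15 (2004) 229–251.

[19] M.R. Bridson, A. Haefliger, Metric Spaces of Non-positive Curvature, Springer, Berlin, 1999.

[20] M. Bačák, Convex Analysis and Optimization in Hadamard Spaces, De Gruyter, Berlin, 2014.

[21] L.D. Muu, N.V. Quy, On existence and solution methods for strongly pseudomonotone equilibrium problems, Vietnam J. Math. 43 (2015) 229–238.

[22] K. Fan, A minimax inequality and applications, in: O. Shisha (Ed.), Inequalities, vol. 3, Academic Press, New York, 1972, pp. 103–113.

[23] B. Knaster, C. Kuratowski, S. Mazurkiewicz, Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe, Fund. Math. 14 (1929) 132–137.
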